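# A short proof of the rate of convergence for an estimate of minimum mean squared error

Claude

*Autonomous unpublished manuscript*

**Abstract**

How well a vector $X\in\mathbb R^d$ can predict a response $Y$ is expressed by

$$L^*=\min_f \mathbf E\{(Y-f(X))^2\}.$$

Devroye, Györfi, Schäfer and Walk estimated $L^*$ by comparing responses along a permutation of the sample derived from the nearest neighbor graph. For bounded $Y$, a Lipschitz regression function and $d\ge3$, they obtained the rate $\max\{n^{-1/2},n^{-2/d}\}$. We give a short, self-contained proof, including the existence of the permutation. It covers all $d\geq 2$, needs no randomization for ties, and gives explicit constants that do not involve $d$. The original proof tacitly uses that $X$ is bounded. We show that the statement is false without a restriction on $X$.

*Key words:* Edge cover, minimum mean squared error, nearest neighbor graph, residual variance.

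*MSC 2020:* primary 62G08, secondary 62G20.

## 1 Introduction

Consider a regressor $X$ with values in $\mathbb R^d$ and a square integrable real response $Y$. The distribution of $X$ need not have a density and may have atoms. With

$$m(x)=\mathbf E\{Y\mid X=x\},\qquad \sigma^2(x)=\mathbf{Var}\{Y\mid X=x\},$$

the **minimum mean squared error** is

$$L^*=\mathbf E\{(Y-m(X))^2\}=\mathbf E\{\sigma^2(X)\}. \tag{1}$$

It is to be estimated from $n\ge2$ independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$.

A natural approach is to compare responses at nearby regressors. Let

$$R_i=\min_{k\ne i}|X_i-X_k|$$

be the Euclidean distance from $X_i$ to its nearest neighbor. Call a permutation $j$ of $\{1,\dots,n\}$ **admissible** if it is a measurable function of $X_1,\dots,X_n$, has no fixed point, and satisfies

$$\sum_{i=1}^n|X_i-X_{j(i)}|^2\le 4\sum_{i=1}^nR_i^2. \tag{2}$$

Devroye, Györfi, Schäfer and Walk [7] constructed such a permutation and introduced the **modified nearest neighbor estimate**

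$$\widehat L_n=\frac1{2n}\sum_{i=1}^n(Y_{j(i)}-Y_i)^2. \tag{3}$$

Their main result ([7], Theorem 3) states that, for bounded $Y$ and Lipschitz continuous $m$,

$$\mathbf E|\widehat L_n-L^*|\le\begin{cases}C\,n^{-1/2}&\text{for } d\in\{3,4\},\\ C\,n^{-2/d}&\text{for } d\ge5.\end{cases} \tag{4}$$

Their argument has three parts. The permutation is built by locating the cycle in each component of the directed nearest neighbor graph, dismantling the attached trees level by level with a case distinction, and rewiring what is left. Next, $\widehat L_n$ is split into three sums, which are bounded separately. Finally, the inequality

$$\mathbf E R_1^2\le \mathit{const.}\; n^{-2/d} \tag{5}$$

is quoted from Györfi et al. ([11], Lemma 6.4).

That lemma assumes that $X$ is bounded, and its constant depends on the size of the support. The statement in [7] mentions neither point. Without a restriction on $X$, however, (4) is false, even if $C$ may depend on the whole distribution (Theorem 1). With the tacit hypothesis restored, we prove (4) for every admissible permutation, and hence for the estimate of [7] itself. The proof also covers every unbounded $X$ for which (5) holds (Theorem 2). It is contained in Section 3, which does not depend on Section 2.

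The main simplification concerns the permutation. We forget the directions in the nearest neighbor graph, delete edges until only stars remain, and permute each star cyclically. Then (2) follows from one triangle inequality, with no analysis of cycles, levels or ties. In addition, conditioning on the regressors replaces the splitting of $\widehat L_n$, and a comparison of volumes replaces the quoted lemma.

The tools are known. The star structure of minimal edge covers is classical (Gallai [10]), and star forests are used in other geometric constructions, for example by Elkin and Solomon [9]. For the volume bound on nearest neighbor distances, see Liitiäinen, Lendasse and Corona [13] and Biau and Devroye ([4], Chapter 2). Conditioning on the regressors is customary for difference-based estimates (see, e.g., Aronow and Lopatto [2], Appendix C), and a count of overlapping pairs already occurs in [7]. Bollobás and Meir [5] combined a volume bound with a traversal of the minimum spanning tree to obtain a short cycle through all the points; see also Balogh, Clemen and Dumitrescu [3]. A single cycle cannot satisfy (2) in general, since it has to join distant clusters.

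Other nearest neighbor estimates of $L^*$ were studied by Liitiäinen, Corona and Lendasse [12] and by Devroye, Györfi, Lugosi and Walk [6]. If $\sigma^2$ is constant and $X$ has a density on a cube that is bounded above and away from zero, faster rates are attainable in high dimensions; see Aronow and Lopatto [2] and Dobriban et al. [8]. Neither assumption is made here.

## 2 Slow rate of convergence for unbounded regressors

A bounded function on the integers always has a Lipschitz extension, so Lipschitz continuity alone cannot guarantee (4). The example below uses random labels on the integers, as in the lower bound of Antos, Devroye and Györfi [1] on which Theorem 1 of [7] rests.

**Theorem 1** *Let $d\ge1$. For each $n\ge2$, fix a rule that chooses a permutation $j$ without fixed points from $X_1,\dots,X_n$, possibly using randomization independent of the data. There is a distribution of $(X,Y)$ with $|Y|\le1$ and with $m$ Lipschitz continuous with constant $2$, for which the estimate (3) satisfies*

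$$\mathbf E|\widehat L_n-L^*|\ge\frac1{4\log_2(2n+1)}\qquad\textit{for infinitely many } n.$$

**Proof.** Let $X=(Z,0,\dots,0)$, where $Z$ takes values in the positive integers and $\mathbf P\{Z\ge k\}=1/\log_2(k+1)$. This tail is convex in $k$, so $p_k=\mathbf P\{Z=k\}$ is nonincreasing, and therefore $p_k\le1/k$. If the value $Z_i$ occurs only once in the sample, then $Z_{j(i)}\ne Z_i$. Hence

$$q_n:=\frac1n\sum_{i=1}^n\mathbf P\{Z_{j(i)}\ne Z_i\}\ge\sum_{k\ge2n}p_k(1-p_k)^{n-1}\ge\frac1{2\log_2(2n+1)}.$$

For a sequence $s=(s_1,s_2,\dots)$ of signs $\pm1$, put $Y=s_Z$. Then $L^*=0$, and linear interpolation in the first coordinate gives a version of $m$ with Lipschitz constant $2$. Let $e_n(s)=\mathbf E\widehat L_n$ under this distribution. We have $0\le e_n(s)\le2q_n$. If $S$ is a sequence of independent fair signs, then $\mathbf E\,e_n(S)=q_n$. By Fatou's lemma for bounded sequences,

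$$\mathbf E\Big\{\limsup_{n\to\infty}\frac{e_n(S)}{q_n}\Big\}\ge1.$$

So there is an $s$ with $e_n(s)\ge q_n/2$ for infinitely many $n$. □

Even for bounded $X$, the constant in (4) must depend on the size of the support. Indeed, if $Z$ is uniform on $\{1,\dots,2n\}$, then $q_n\ge1/2$, and so $e_n(s)\ge1/2$ for some $s$.

## 3 Estimation by pruning the nearest neighbor graph

We first show that an admissible permutation always exists. Let $N(i)$ be the smallest index $k\neq i$ with $|X_i-X_k|=R_i$. Form the simple undirected graph on $\{1,\dots,n\}$ with edges $\{i,N(i)\}$, and give an edge $\{i,k\}$ the length $|X_i-X_k|$. No vertex is isolated, and the squared edge lengths add up to at most $\sum_iR_i^2$.

*Step 1:* As long as there is an edge whose endpoints both have degree at least two, delete the lexicographically first such edge.

No vertex becomes isolated, and at the end every edge has an endpoint of degree one. Thus every component is a star with at least two vertices, that is, a center joined to vertices of degree one. For a single edge, take either endpoint as the center.

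*Step 2:* Let $j$ permute the vertices of each star cyclically, in order of their indices.

This permutation has no fixed point, and it is measurable because it is determined by $N(1),\dots,N(n)$. Let $c(i)$ be the center of the star containing $i$, and put $r_i=|X_i-X_{c(i)}|$. Then $\sum_ir_i^2$ is the sum of the squared lengths of the remaining edges. Since $c(j(i))=c(i)$,

$$\sum_{i=1}^n|X_i-X_{j(i)}|^2\le\sum_{i=1}^n(r_i+r_{j(i)})^2\le2\sum_{i=1}^n(r_i^2+r_{j(i)}^2)=4\sum_{i=1}^nr_i^2\le4\sum_{i=1}^nR_i^2.$$

Hence $j$ is admissible.

**Theorem 2** *Let $n\ge2$ and $d\ge2$. Suppose that $|Y|\le B$ almost surely and that $|m(x)-m(z)|\le K|x-z|$ for all $x,z$. For every admissible permutation, the estimate (3) satisfies*

$$\mathbf E|\widehat L_n-L^*|\le2B^2n^{-1/2}+2K^2\,\mathbf ER_1^2. \tag{6}$$

*If the support of $X$ has diameter $D<\infty$, then*

$$\mathbf E|\widehat L_n-L^*|\le2B^2n^{-1/2}+18K^2D^2n^{-2/d}, \tag{7}$$

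*and in particular (4) holds with $C=2B^2+18K^2D^2$.*

Equal distances and repeated points are allowed. In [7] they are removed by appending an independent uniform coordinate to $X$. Theorem 2 applies to the enlarged regressor as well, in which case $d$ counts the extra coordinate, just as it does in (5). The construction above makes the enlargement unnecessary.

**Proof.** Condition on $\mathcal X=(X_1,\dots,X_n)$. Then $j$ is fixed, and the $Y_i$ are independent with means $m(X_i)$ and variances $\sigma^2(X_i)$. The estimate is the average of the variables $T_i=(Y_{j(i)}-Y_i)^2/2$. Since $j(i)\ne i$,

$$2\,\mathbf E\{T_i\mid\mathcal X\}=\sigma^2(X_i)+\sigma^2(X_{j(i)})+\big(m(X_{j(i)})-m(X_i)\big)^2.$$

As $j$ is a permutation, summing over $i$ gives

$$\mathbf E\{\widehat L_n\mid\mathcal X\}=\frac1n\sum_{i=1}^n\sigma^2(X_i)+b_n, \tag{8}$$

where, by the Lipschitz condition and (2),

$$0\le b_n:=\frac1{2n}\sum_{i=1}^n\big(m(X_{j(i)})-m(X_i)\big)^2\le\frac{2K^2}n\sum_{i=1}^nR_i^2. \tag{9}$$

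The pairs $\{i,j(i)\}$ and $\{k,j(k)\}$ are disjoint unless $k\in\{i,j(i),j^{-1}(i)\}$. So at most $3n$ of the $n^2$ covariances $\mathbf{Cov}\{T_i,T_k\mid\mathcal X\}$ are nonzero. Each is at most $B^4$, because the $T_i$ take values in $[0,2B^2]$. Hence $\mathbf{Var}\{\widehat L_n\mid\mathcal X\}\le3B^4/n$.

By (1) and (8), $\widehat L_n-b_n$ has mean $L^*$. Since $b_n$ is a function of $\mathcal X$ and $0\le\sigma^2(X)\le B^2$,

$$\mathbf{Var}\{\widehat L_n-b_n\}=\mathbf E\,\mathbf{Var}\{\widehat L_n\mid\mathcal X\}+\frac{\mathbf{Var}\{\sigma^2(X)\}}n\le\frac{4B^4}n.$$

Therefore $\mathbf E|\widehat L_n-L^*|\le2B^2n^{-1/2}+\mathbf Eb_n$. The $R_i$ are identically distributed, so (9) gives (6).

Now let $D<\infty$. The open balls with centers $X_i$ and radii $R_i/2$ (empty if $R_i=0$) are disjoint, because $(R_i+R_k)/2\le|X_i-X_k|$ for $i\ne k$. Almost surely, they all lie in the ball of radius $3D/2$ about $X_1$. Comparing volumes yields $\sum_iR_i^d\le(3D)^d$. Since $d\ge2$, Jensen's inequality gives

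$$\frac1n\sum_{i=1}^nR_i^2\le\Big(\frac1n\sum_{i=1}^nR_i^d\Big)^{2/d}\le9D^2n^{-2/d}.$$

Taking expectations and substituting in (6) proves (7). □
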